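# Group buying when deviating buyers get the discounts: nonexistence of stable prices and the welfare cost of stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study markets in which vendors sell $c$ types of items and discount the full bundle once demand passes a threshold. Coviello, Chen and Franceschetti showed that transfers between buyers can stabilize every efficient allocation, provided that a deviating buyer pays base prices. They asked whether this extends to myopic or strong stability, where a deviating buyer can obtain discounts. We show that with two item types there may be no stable allocation at all, under any budget-balanced prices, and that deciding existence is NP-complete.

Existence is restored if the platform may withdraw discount offers, and we determine the cost of doing so. Let $T$ be the total subsidy that buyers need under an efficient allocation to forgo their best myopic deviations. With withdrawals allowed, the worst-case loss of welfare is exactly $(H_c-1)T$, where $H_c$ is the $c$-th harmonic number. In markets where an efficient allocation needs no subsidy against base-price deviations, the price of stability with withdrawals is between $c/2$ and $c$. The lower bounds hold for myopic stability and arbitrary budget-balanced prices. Given an efficient allocation, the upper bounds are achieved in polynomial time by strongly stable, rational and fair prices.

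## I. Introduction

Consider a platform through which buyers purchase items of several types from several vendors. A vendor lowers the price of her full bundle when she sells enough units. A buyer who splits her purchase helps several vendors reach their thresholds, but receives no discount herself. The platform can compensate her by charging premiums to the buyers who do receive one. No money enters from outside.

Coviello, Chen and Franceschetti [4] introduced this model and proved that every welfare-maximizing allocation can be sustained in this way. Their transfers are *rational*, in that a buyer subsidizes only customers of her own vendor, and *fair*, in that premiums are proportional to surplus. Their theorem assumes that a buyer who rejects her assignment loses access to every discount.

Lu and Boutilier [9] had earlier considered two more demanding notions. Under *myopic* stability, a buyer can move to any discount that is already active. Under *strong* stability, she also accounts for discounts that her own move would activate. For one item type, efficiency is compatible with both. The discussion in [4] leaves the case of several item types open.

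Two effects make this case different. First, a buyer who likes two discounted bundles equally will pay for neither, although the same subsidized purchases may sustain both. Second, a buyer who splits her purchase becomes more expensive to retain when discounts are active, since she would like one herself. We measure the harm done by each effect, allowing the platform to choose any allocation.

*Summary of results.* In Section III we give a market with two item types and four vendors in which no allocation is myopically stable under any budget-balanced prices (Theorem 1). It follows that deciding existence is NP-complete (Corollary 1).

A general guarantee therefore requires some further instrument. We let the platform remove discount tiers from the vendors' schedules. Section IV proves two lower bounds that hold with or without this power.

- The first effect can destroy all welfare, even when welfare is almost $H_c-1$ times the required subsidy (Theorem 2). In particular, the price of stability is infinite for every $c\ge2$.
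- The second effect can destroy all but about a $2/c$ fraction of welfare, even when the efficient allocation is stable in the sense of [4] with no transfers (Theorem 3).

In Section V we give an algorithm that uses withdrawals to match the first bound exactly and the second within a factor of two (Theorem 4 and Corollary 2). Finally, a three-buyer example in Section IX answers another question of [4]: rational prices need not exist when partial bundles are discounted.

*Related work.* The closest results are the positive theorems of [4] and [9]. Perrault and Boutilier [11] study group purchasing of electricity, where optimal matchings can be unstable, and evaluate the trade-off between stability and welfare experimentally. In other models, Grosz and Vanoli [7] study stability under restricted side payments, and Angulo [1] studies public goods that are efficient but cannot be financed voluntarily. We know of no published worst-case bounds for myopic or strong stability in the model of [4].

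Our algorithm borrows from cost sharing. It splits each subsidy equally and repeatedly removes a vendor whose share cannot be paid, as the mechanism of Moulin and Shenker [10] does with users. The analysis adapts the harmonic potential of Shapley cost sharing [2], [8], [12]. The additional difficulty here is that both the costs and the willingness to pay depend on which other vendors remain.

The lower bound in Theorem 2 uses the logarithmic gap between coverage and unique coverage [5], through the harmonic set function familiar from item pricing [3]. Unlike the losses in [10] and [12], it does not arise from truthfulness, since the platform knows all valuations.

## II. The model

We follow [4]. A market $\mathcal M$ has $N$ buyers, a set $\mathcal S$ of vendors, and item types $C=\{1,\dots,c\}$. A *choice* is a tuple $\bar s\in(\mathcal S\cup\{\bot\})^c$. Its $k$-th entry names the vendor of item $k$, and $\bot$ means that the item is not bought. The *bundle* of vendor $s$ is $[s]=(s,\dots,s)$. An allocation $\mu$ assigns a choice $\mu(b)$ to each buyer $b$. The demand vector $n(s)\in\mathbb N^c$ counts the units of each type bought from $s$. We write $H_k=\sum_{j=1}^k1/j$ and $H_0=0$.

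*Price schedules.* Each vendor has a base price for each item and a finite sequence of *tiers*. A tier consists of a threshold in $\mathbb N^c$ and a positive discount on the bundle. Thresholds and discounts increase along the sequence. Let $d_s(\mu)$ be the largest discount whose threshold $n(s)$ meets componentwise, or $0$ if there is none. Vendor $s$ is *active* if $d_s(\mu)>0$.

*Utility and social welfare.* Each buyer has a nonnegative valuation for each choice, and values buying nothing at $0$. Her *net value* $w_b(\bar s)$ is her valuation of $\bar s$ minus its base price. Given a vector $d$ of discounts, let

$$
U_b(\bar s;d)=\begin{cases}w_b(\bar s)+d_s&\text{if }\bar s=[s]\text{ for some }s\in\mathcal S,\\ w_b(\bar s)&\text{otherwise.}\end{cases}
$$

The utility of $b$ is $u_b(\mu)=U_b(\mu(b);d(\mu))$, and the social welfare is $SW(\mu)=\sum_bu_b(\mu)$. An allocation is *efficient* if it maximizes $SW$.

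*Stability.* The platform adds an amount $\Delta p_b$, of either sign, to the market price paid by $b$. Prices are always budget balanced, that is, $\sum_b\Delta p_b=0$. The three notions of stability correspond to three values of a buyer's best alternative:

$$
\begin{aligned}
a_b^0&=\max_{\bar s}w_b(\bar s),\\
a_b(\mu)&=\max\Big\{a_b^0,\ \max_{\bar s\ne\mu(b)}U_b(\bar s;d(\mu))\Big\},\\
a_b^+(\mu)&=\max\Big\{a_b^0,\ \max_{\bar s\ne\mu(b)}u_b(\mu_{-b},\bar s)\Big\}.
\end{aligned}
$$

Here $(\mu_{-b},\bar s)$ is the allocation in which $b$ alone switches to $\bar s$.

**Definition 1.** An allocation with prices is *base stable*, *myopically stable* or *strongly stable* if, for every $b$, the utility $u_b(\mu)-\Delta p_b$ is at least $a_b^0$, $a_b(\mu)$ or $a_b^+(\mu)$, respectively.

Base stability is the notion used in [4]. The other two formalize the stronger notions described in its discussion, and retain the option of purchasing at base prices. A move to $[s]$ cannot lower any component of $n(s)$, so $0\le a_b^0\le a_b(\mu)\le a_b^+(\mu)$. In particular, strong stability implies myopic stability.

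The *base*, *myopic* and *strong surplus* of $b$ are the differences between $u_b(\mu)$ and these three values. We denote the first two by $\sigma_b^0(\mu)$ and $\sigma_b(\mu)$. Unless specified otherwise, surplus means myopic surplus. Stability says that each $\Delta p_b$ is at most the surplus of $b$, which gives the following.

**Observation 1.** Under each notion, an allocation has stabilizing prices if and only if the corresponding surpluses have a nonnegative sum.

We use the quantities

$$
\begin{aligned}
W_0&=\sum_ba_b^0, & P(\mu)&=\sum_b\max\{\sigma_b^0(\mu),0\},\\
T_0(\mu)&=\sum_b\max\{-\sigma_b^0(\mu),0\}, & T(\mu)&=\sum_b\max\{-\sigma_b(\mu),0\}.
\end{aligned}
$$

Thus $P$ and $T_0$ are the available surplus and the required subsidy of [4], and $SW=W_0+P-T_0$. The quantity $T$ is the subsidy required against myopic deviations.

*Rational and fair prices.* Prices are *rational* if they result from transfers of the following kind only. The payer has positive surplus and buys the bundle of an active vendor. The recipient has negative surplus and buys some item from that vendor. Rational prices are *fair* if buyers with positive surplus and the same choice pay in proportion to their surplus. These are the requirements of [4], applied to the relevant notion of surplus.

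*Withdrawing offers.* A *restriction* of $\mathcal M$ is a market obtained by deleting any set of tiers, possibly none. An *outcome* consists of a restriction, an allocation and prices. Its welfare and stability are evaluated in the restriction. Efficiency always refers to the original market.

*Describing examples.* We specify a buyer by a list of choices and their net values. Buying nothing is always on the list. To turn such lists into a market, let $d_{\max}$ be the largest discount. Give every item the same base price $Q$, larger than $Nd_{\max}$ and than the absolute value of every listed net value. A listed choice with $j$ items and net value $w$ has valuation $w+jQ$. Every other choice has valuation $0$.

**Lemma 1.** In such a market, efficient allocations and stable outcomes use only listed choices, and unlisted choices do not affect best alternatives.

*Proof.* An unlisted choice gives utility at most $d_{\max}-Q<0\le a_b^0$. Every buyer has base surplus at most $d_{\max}$. An allocation using an unlisted choice therefore has total base surplus at most $Nd_{\max}-Q<0$, in any restriction, and cannot be stable. Its welfare is below $W_0$, while assigning each buyer a maximizer of $w_b$ gives at least $W_0$. ∎

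## III. Nonexistence of stabilizing prices

In this section no offers are withdrawn.

**Theorem 1.** There is a market with two item types and four vendors, each with one tier, in which no allocation is myopically stable under any budget-balanced prices.

**Corollary 1.** For $c=2$, it is NP-complete to decide whether a market has an allocation with myopically stabilizing prices. The same holds for strongly stabilizing prices.

The corollary is proved in Section VII.

*Proof of Theorem 1.* Let $L=10^4$. Vendors $s_1,s_2,s_3,s_4$ each offer a discount of $L$, at the respective thresholds

$$
(40,0),\qquad(0,40),\qquad(1003,0),\qquad(0,1000).
$$

Each buyer lists a *default* choice with net value $L$. She also lists one or two bundles, whose common net value we call her *stake*. A listed bundle that is discounted thus beats the default by exactly her stake.

| Buyers | Number | Default | Bundles | Stake |
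|---|---|---|---|---|
| $X$ | 40 | $(s_1,s_2)$ | $[s_4]$ | 20 |
| $b_1$ | 1 | $(s_3,\bot)$ | $[s_1]$ | 350 |
| $b_2$ | 1 | $(s_3,\bot)$ | $[s_2]$ | 350 |
| $b_3$ | 1 | $(s_3,\bot)$ | $[s_1],[s_2]$ | 350 |
| $Z$ | 1000 | $(s_3,s_4)$ | $[s_3]$ | 1 |

Let $Y=\{b_1,b_2,b_3\}$. We show that every allocation of listed choices has total surplus at most $-20$.

No buyer's surplus exceeds her stake, and the stakes sum to $2850$. A buyer who takes nothing, or takes an undiscounted bundle, has surplus at most $350-L$. We may therefore assume that everyone takes her default or a discounted bundle. Call buyers of the second kind *movers*. A buyer at her default has surplus equal to minus her stake if one of her bundles is discounted, and $0$ otherwise.

Let $x$ and $z$ be the numbers of movers in $X$ and $Z$. For $i=1,2$, let $y_i\le2$ be the number of buyers taking $[s_i]$. The demands relevant to the four thresholds are

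$$
40-x+y_1,\qquad40-x+y_2,\qquad1003-y_1-y_2,\qquad1000-z+x.
$$

Hence $s_i$ is active exactly when $x\le y_i$, for $i=1,2$. Vendor $s_3$ is active exactly when $y_1=y_2=0$, and $s_4$ is active exactly when $z\le x$.

*Case 1: $s_4$ is inactive.* Then $x=0$ and $z>0$. Since $Z$ has a mover, $s_3$ is active, so $Y$ has no movers. Since $x=0$, both $s_1$ and $s_2$ are active. Group $X$ contributes $0$, group $Y$ contributes $-1050$, and group $Z$ contributes at most $1000$. The total is at most $-50$.

*Case 2: $s_4$ and $s_3$ are active.* Then $Y$ has no movers and contributes at most $0$. Since $z\le x\le40$, group $Z$ contributes at most $40-960=-920$. Group $X$ contributes at most $800$. The total is at most $-120$.

*Case 3: $s_4$ is active and $s_3$ is inactive.* Group $Z$ contributes $0$. Group $Y$ has a mover, so $s_1$ or $s_2$ is active, and hence $x\le2$. Thus $X$ contributes at most $20(2-38)=-720$. If both $s_1$ and $s_2$ are active, $b_3$ has surplus at most $0$. If only one is active, one of $b_1,b_2$ has surplus $0$. Hence $Y$ contributes at most $700$, and the total is at most $-20$.

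Lemma 1 and Observation 1 complete the proof. ∎

## IV. Lower bounds on the loss of welfare

From now on the platform may withdraw offers. A stable outcome then always exists, since it can withdraw all of them and give each buyer her best choice at base prices. We ask how much welfare can be kept.

Both constructions have vendors $s_1,\dots,s_c$, each with one tier. The threshold of $s_i$ constrains only item $i$. The split purchase $\bar e=(s_1,\dots,s_c)$ therefore counts toward every threshold.

### A. A harmonic loss

**Theorem 2.** For every $c\ge2$ and $\varepsilon>0$, there is a market with $c$ item types in which every myopically stable outcome has welfare $0$, while every efficient allocation $\mu$ satisfies $SW(\mu)>0$, $T(\mu)>0$ and

$$
SW(\mu)\ge(H_c-1-\varepsilon)\,T(\mu).
$$

*Proof.* Let $\mathcal F$ be the set of pairs $(\pi,J)$ in which $\pi$ is a permutation of $C$ and $J\subseteq C$ is a cycle of $\pi$. We need two counts:

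$$
|\mathcal F|=c!\,H_c,\qquad
\big|\{(\pi,J)\in\mathcal F:|J\cap A|=1\}\big|=c!\quad\text{for all }\emptyset\ne A\subseteq C.\tag{1}
$$

Take $\pi$ uniformly at random and erase the elements outside $A$ from its cycle notation. The result is a uniform permutation of $A$, because reinserting the erased elements one at a time gives $c!/|A|!$ preimages of each. So for $i\in A$, the cycle through $i$ avoids $A\setminus\{i\}$ with probability $1/|A|$. Summing over $i\in A$ gives the second count. Taking $A=\{1,\dots,i\}$ shows that $i$ is the least element of its cycle with probability $1/i$, which gives the first.

Choose an integer $m>|\mathcal F|+1$, and let $\theta=c!/(m-|\mathcal F|-1)$. Vendor $s_i$ offers a discount of $2$ when she sells $m$ units of item $i$. There are two kinds of buyers.

- For each $(\pi,J)\in\mathcal F$, a *bundle buyer* lists $[s_i]$ for every $i\in J$, with net value $-1$.
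- Each of $m$ *split buyers* lists $\bar e$, with net value $-\theta$.

Every buyer has $a_b^0=0$.

Consider an allocation of listed choices in any restriction. Let $A$ be the set of indices of active vendors, and suppose that $A\ne\emptyset$. At least $m-|\mathcal F|$ split buyers must take $\bar e$. The split buyers therefore have total surplus at most $-(m-|\mathcal F|)\theta<-c!$.

A bundle buyer has surplus at most $1$. If $J\cap A=\emptyset$, her utility is at most $0$. If $|J\cap A|\ge2$, she has an alternative worth $1$. In both cases her surplus is at most $0$. By (1), the bundle buyers have total surplus at most $c!$.

The total surplus is therefore negative. Thus a stable outcome has no active vendor, and its welfare is at most $0$. Stability also requires welfare at least $W_0=0$.

Now let $\mu$ be efficient. If every split buyer takes $\bar e$ and every bundle buyer takes a listed bundle, all vendors are active. Hence

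$$
SW(\mu)\ge c!\,H_c-m\theta .
$$

As $m\to\infty$ we have $m\theta\to c!$, so this is positive for large $m$. Some vendor is then active under $\mu$, so some split buyer takes $\bar e$, and $T(\mu)>0$.

No bundle buyer has negative surplus under $\mu$. Such a buyer would be taking nothing or buying from an inactive vendor. Moving her to her best alternative would raise her utility and lower no discount, contradicting efficiency. Hence $T(\mu)\le m\theta$, and

$$
\frac{SW(\mu)}{T(\mu)}\ge\frac{c!\,H_c}{m\theta}-1 .
$$

The right side tends to $H_c-1$ as $m\to\infty$. ∎

### B. A linear loss

In the preceding market, the split buyers need a subsidy even at base prices. The next one loses most of its welfare even when nobody does.

**Theorem 3.** Let $c\ge3$, $0<\varepsilon<1$ and $0\le\theta\le1-\varepsilon$. There is a market with $c$ item types, $W_0=0$, and an efficient allocation $\mu$ with $P(\mu)=c$ and $T_0(\mu)=c\theta$, in which every myopically stable outcome has welfare at most

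$$
\max\{0,\ 2+\varepsilon-(c-1)\theta\}.
$$

*Proof.* Vendor $s_i$ offers a discount of $3$ when she sells $c+1$ units of item $i$. For each $i$ there are two buyers.

- Buyer $r_i$ lists $[s_i]$, with net value $-2$.
- Buyer $\ell_i$ lists $\bar e$, with net value $-\theta$, and $[s_i]$, with net value $-2+\varepsilon$.

Every buyer has $a_b^0=0$. Only $r_i,\ell_1,\dots,\ell_c$ have a listed choice that takes item $i$ from $s_i$, and all of them are needed to meet her threshold. Thus $s_i$ is active only if $r_i$ takes $[s_i]$ and every $\ell_j$ with $j\ne i$ takes $\bar e$.

Consider an allocation of listed choices in any restriction, with $q$ active vendors.

- If $q=0$, welfare is at most $0$.
- If $q=1$, welfare is at most $1+(1+\varepsilon)-(c-1)\theta$.
- If $q\ge2$, every $\ell_j$ takes $\bar e$, and welfare is at most $q-c\theta$.

In the last case, for each active $s_i$, buyer $r_i$ has surplus $1$ and buyer $\ell_i$ has surplus $-1-\varepsilon-\theta$. All other surpluses are at most $0$. The allocation cannot be stable, which proves the bound.

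Let $\mu$ assign $[s_i]$ to every $r_i$ and $\bar e$ to every $\ell_i$. Then $P(\mu)=c$, $T_0(\mu)=c\theta$ and $SW(\mu)=c-c\theta$. Since $\theta\le1-\varepsilon\le c-2-\varepsilon$, this welfare is at least each of the three bounds above. So $\mu$ is efficient. ∎

With $\theta=0$, stability reduces welfare from $c$ to at most $2+\varepsilon$. With $c\ge4$, $\varepsilon\le1/4$ and $\theta=(2+\varepsilon)/(c-1)$, it reduces welfare to zero, although the available surplus $P$ is $(c-1)/(2+\varepsilon)$ times the required subsidy $T_0$. For base stability, $P\ge T_0$ suffices.

## V. Computation of rational, fair and stable outcomes

**Theorem 4.** Given a market with explicitly listed valuations and any allocation $\mu$, one can compute in polynomial time a strongly stable outcome, possibly withdrawing offers, with rational and fair prices and with welfare at least

$$
\max\Big\{SW(\mu)-(H_c-1)\,T(\mu),\ \ W_0+\frac{P(\mu)}{c}-T_0(\mu)\Big\}.
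$$

For $c=1$, both terms equal $SW(\mu)$. For larger $c$, combining the theorem with Theorems 2 and 3, and using $W_0\ge0$, gives the following.

**Corollary 2.** Let $W^*$ be the largest welfare of a stable outcome when offers may be withdrawn. The following hold for both myopic and strong stability, whether or not prices must be rational and fair.

1. For $c\ge2$, the least $\alpha$ such that $W^*\ge SW(\mu)-\alpha T(\mu)$ for all markets with $c$ item types and all efficient $\mu$ is $H_c-1$.
2. For $c\ge3$, consider the markets with $c$ item types that have an efficient allocation $\mu$ with $T_0(\mu)=0$ and $SW(\mu)>0$. Over these markets, the supremum of $SW(\mu)/W^*$ lies in $[c/2,c]$.

The rest of this section proves Theorem 4. Fix $\mu$, let $d=d(\mu)$, and let $A_0$ be its set of active vendors. We associate an allocation with each $A\subseteq A_0$, show how to shrink $A$ until that allocation can be stabilized, and then choose the set from which to start.

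### A. Step 1: the allocation for a set of offers

For $A\subseteq A_0$, let $d^A$ agree with $d$ on $A$ and vanish elsewhere. Let $\mathcal M_A$ be the restriction that deletes every tier of each vendor $s$ whose discount exceeds $d_s^A$. Define

$$
\beta_b(A)=\max_{\bar s}U_b(\bar s;d^A),\qquad\rho_b(A)=\beta_b(A)-u_b(\mu).
$$

For each buyer $b$, rank the vendors $s\in A_0$ that satisfy $w_b([s])+d_s>a_b^0$ in decreasing order of $w_b([s])+d_s$. Break ties once and for all. Let $\varphi_b(A)$ be the first ranked vendor that lies in $A$, or $\bot$ if there is none. The *favorite* choice of $b$ is $[\varphi_b(A)]$ in the first case and a fixed maximizer of $w_b$ in the second. In both cases it attains $\beta_b(A)$.

Let

$$
V_b(A)=\{s\in A: s\text{ appears in }\mu(b)\}\setminus\{\varphi_b(A)\},\qquad k_b(A)=|V_b(A)|\le c .
$$

This set contains every vendor in $A$ who could lose demand if $b$ moved to her favorite. Call $b$ *tied* if $k_b(A)\ge1$, and *free* otherwise. The allocation $\nu_A$ leaves each tied buyer at $\mu(b)$ and gives each free buyer her favorite.

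**Lemma 2.** In $\mathcal M_A$, the allocation $\nu_A$ produces the discounts $d^A$, and myopic and strong surpluses coincide. Moreover:

1. A tied buyer has utility $u_b(\mu)$ and surplus $-\rho_b(A)\le0$.
2. A free buyer has utility $\beta_b(A)$. Her surplus is $\beta_b(A)-\beta_b(A\setminus\{s\})\ge0$ if $\varphi_b(A)=s\in A$, and $0$ if $\varphi_b(A)=\bot$.

*Proof.* Let $s\in A$. A buyer who purchases from $s$ under $\mu$ is either tied, and keeps her choice, or is free with $\varphi_b(A)=s$, and takes $[s]$. No component of $n(s)$ decreases, so $s$ still gives the discount $d_s$. No allocation in $\mathcal M_A$ produces a discount above $d^A$. Hence the discounts are exactly $d^A$, and no deviation can raise them.

Let $b$ be tied. If $\mu(b)$ is a bundle, its vendor lies in $A\setminus\{\varphi_b(A)\}$. If it is not a bundle, its price does not depend on discounts. In both cases her utility remains $u_b(\mu)$, which is at most $\beta_b(A)$. Her best alternative is worth $\beta_b(A)$, because either her favorite is $[\varphi_b(A)]\ne\mu(b)$, or $\beta_b(A)=a_b^0$.

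Let $b$ be free. If $\varphi_b(A)=s\in A$, her alternatives are all the choices, with the discount of $s$ removed. The best is worth $\beta_b(A\setminus\{s\})$. If $\varphi_b(A)=\bot$, her utility and her best alternative both equal $a_b^0$. ∎

### B. Step 2: withdrawing offers and computing prices

We divide the subsidy of each tied buyer equally among the vendors in $V_b(A)$. For $s\in A$, define the *funds* and *dues* of $s$ by

$$
F_s(A)=\sum_{b\text{ free}:\ \varphi_b(A)=s}\big(\beta_b(A)-\beta_b(A\setminus\{s\})\big),\qquad
D_s(A)=\sum_{b:\ s\in V_b(A)}\frac{\rho_b(A)}{k_b(A)} .
$$

> **Algorithm.** Start from a set $A\subseteq A_0$. While some $s\in A$ has $F_s(A)<D_s(A)$, remove one such $s$ from $A$. Return $\mathcal M_A$ and $\nu_A$.

At termination, $F_s\ge D_s$ for all $s\in A$. Write $\sigma_b$ for the surplus of $b$ under $\nu_A$ in $\mathcal M_A$. For each $s$ with $F_s>0$, let every free buyer $b$ with $\varphi_b(A)=s$ pay every buyer $b'$ with $s\in V_{b'}(A)$ the amount

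$$
\frac{\sigma_b}{F_s}\cdot\frac{\rho_{b'}(A)}{k_{b'}(A)} .
$$

If $F_s=0$, then $D_s=0$ and no transfer is needed.

The payer $b$ spends $\sigma_bD_s/F_s\le\sigma_b$ in total, and each tied buyer $b'$ receives exactly $\rho_{b'}(A)$. By Lemma 2, the outcome is strongly stable. The prices are rational and fair by construction.

To bound its welfare, define the potential

$$
\Phi(A)=\sum_b\Phi_b(A),\qquad\Phi_b(A)=\beta_b(A)-H_{k_b(A)}\,\rho_b(A).
$$

Equivalently,

$$
\Phi_b(A)=u_b(\mu)-\big(H_{k_b(A)}-1\big)\rho_b(A).\tag{2}
$$

For a free buyer, $\Phi_b(A)$ equals her utility under $\nu_A$. For a tied buyer, (2) shows that it is at most her utility. Therefore the welfare of $\nu_A$ in $\mathcal M_A$ is at least $\Phi(A)$.

**Lemma 3.** For every $A\subseteq A_0$ and $s\in A$,

$$
\Phi(A\setminus\{s\})-\Phi(A)\ge D_s(A)-F_s(A).
$$

The proof is in Section VIII. The lemma shows that every removal increases $\Phi$. The final welfare is thus at least the potential of the initial set.

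### C. Step 3: choosing the initial set

*The first bound.* Take $A=A_0$. Then $\beta_b(A_0)=\max\{u_b(\mu),a_b(\mu)\}$, so $\rho_b(A_0)=\max\{-\sigma_b(\mu),0\}$. Since $k_b(A_0)\le c$, equation (2) gives

$$
\Phi(A_0)\ge SW(\mu)-(H_c-1)\,T(\mu).
$$

*The second bound.* Include each vendor of $A_0$ in $A$ independently with probability $1/c$.

Suppose first that $\sigma_b^0(\mu)>0$. Then $\mu(b)=[s]$ for some $s\in A_0$, so $k_b(A)\le1$. If $s\in A$, then $\rho_b(A)\ge0$, and (2) gives $\Phi_b(A)\ge u_b(\mu)$. If $s\notin A$, then $b$ is free and $\Phi_b(A)\ge a_b^0$. Hence

$$
\mathbb E\,\Phi_b(A)\ge a_b^0+\sigma_b^0(\mu)/c .
$$

Suppose instead that $\sigma_b^0(\mu)\le0$. Then $\rho_b(A)\ge a_b^0-u_b(\mu)\ge0$ for every $A$. Condition on the value of $\varphi_b(A)$, which determines $\rho_b(A)$. The event $\varphi_b(A)=s$ says that $s\in A$ and that the vendors ranked before $s$ are outside $A$. The event $\varphi_b(A)=\bot$ says that all ranked vendors are outside $A$. In either case, each vendor other than $\varphi_b(A)$ lies in $A$ with conditional probability at most $1/c$. At most $c$ vendors appear in $\mu(b)$, so

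$$
\mathbb E\big[H_{k_b(A)}\mid\varphi_b(A)\big]\le\mathbb E\big[k_b(A)\mid\varphi_b(A)\big]\le1 .
$$

By (2), $\mathbb E\,\Phi_b(A)\ge u_b(\mu)=a_b^0+\sigma_b^0(\mu)$.

Summing over buyers gives

$$
\mathbb E\,\Phi(A)\ge W_0+P(\mu)/c-T_0(\mu).
$$

Let $A_1$ be a set whose potential is at least this expectation. We start the algorithm from whichever of $A_0$ and $A_1$ has the larger potential.

*Time complexity.* There are at most $|\mathcal S|$ removals, and all funds, dues and prices are computable in polynomial time. It remains to find $A_1$. Under any product distribution on subsets of $A_0$, we can compute $\mathbb E\,\Phi_b(A)$ by enumerating the values of $\varphi_b(A)$. Given that value, $k_b(A)$ is a sum of at most $c$ independent Bernoulli variables, whose distribution is obtained by convolution. The method of conditional expectations therefore finds $A_1$ deterministically in polynomial time. This completes the proof of Theorem 4. ∎

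## VI. Discussion

Denying discounts to deviating buyers is essential to the theorem of [4]. Without that assumption, two item types suffice for stable allocations to disappear. If the platform can withdraw offers, the worst-case loss per unit of subsidy is $H_c-1$, regardless of the numbers of buyers, vendors and tiers. Requiring rational and fair prices does not increase it.

The additive guarantee must be stated in terms of $T$ rather than $T_0$. Theorem 3 with $\theta=0$ has $T_0=0$ and a positive loss.

The restriction of discounts to full bundles is also essential. The authors of [4] ask whether their theorem extends to monotone price schedules on arbitrary sets of items. Section IX shows that it does not, even for base stability.

We have not closed the factor of two in the second part of Corollary 2. Our examples also use valuations that are not additive across items, which the model permits. Whether additive valuations allow better guarantees remains open.

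## VII. Proof of Corollary 1

Both problems are in NP, by Observation 1. For hardness we reduce from the NP-complete problem of deciding whether a graph $(V,E)$ has a cut with at least $\kappa\ge1$ edges [6].

Create a vendor for each vertex $s$, with discount $2$ at the threshold $(|E|+1,0)$. Add $|E|+1$ *switch buyers* for $s$, each listing $(s,\bot)$ with net value $0$. For each edge $\{s,s'\}$, add an *edge buyer* listing $[s]$ and $[s']$ with net value $-1$. Finally, add a copy of the market of Theorem 1 on four new vendors, with all listed net values and discounts multiplied by $\kappa/20$. By Lemma 1 only listed choices matter, so the two parts interact only through prices.

Take any allocation of listed choices, and let $A\subseteq V$ be its set of active vertex vendors. Switch buyers have surplus $0$. An edge buyer has surplus at most $1$ if exactly one of her endpoints is in $A$, and at most $0$ otherwise. By the proof of Theorem 1, the copy contributes at most $-\kappa$. Thus myopically stabilizing prices exist only if the cut defined by $A$ has at least $\kappa$ edges.

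Conversely, suppose that $A$ defines such a cut. Let exactly the switch buyers of vertices in $A$ purchase. Let each edge buyer take the bundle of an endpoint in $A$ if there is one, and nothing otherwise. Vendors in $V\setminus A$ have no demand and cannot be activated by one buyer. The strong surpluses in this part therefore sum to the size of the cut.

In the copy, let $b_1$ and $b_3$ take $[s_1]$, let two buyers of $X$ take $[s_4]$, and leave everyone else at her default. Then $s_1$ and $s_4$ are active, while $s_2$ and $s_3$ are each two units short. Strong and myopic surpluses therefore coincide, and they sum to $(700-720)\kappa/20=-\kappa$.

The total strong surplus is nonnegative, so strongly stabilizing prices exist. Since strong stability implies myopic stability, the reduction is correct for both notions. ∎

## VIII. Proof of Lemma 3

Let $A'=A\setminus\{s\}$. We bound the change in $\Phi_b$ for each buyer.

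*Case 1: $\varphi_b(A)\ne s$.* Then $\varphi_b$, $\beta_b$ and $\rho_b$ do not change, and $V_b(A')=V_b(A)\setminus\{s\}$. If $s\notin V_b(A)$, then $\Phi_b$ does not change. Otherwise $k_b$ drops by one, and $\Phi_b$ increases by $\rho_b(A)/k_b(A)$. Every buyer with $s\in V_b(A)$ falls in this case, so these increases sum to $D_s(A)$.

In the remaining cases $\varphi_b(A)=s$. The vendors of $A'$ that appear in $\mu(b)$ are then exactly those in $V_b(A)$, so $V_b(A')\subseteq V_b(A)$.

*Case 2: $\varphi_b(A)=s$ and $b$ is free for $A$.* She remains free, and $\Phi_b$ decreases by $\beta_b(A)-\beta_b(A')$. These decreases sum to $F_s(A)$.

*Case 3: $\varphi_b(A)=s$ and $b$ is tied for $A$.* Either $\mu(b)$ is not a bundle, or it is the bundle of a vendor in $V_b(A)\subseteq A'$. Hence $U_b(\mu(b);d^{A'})=u_b(\mu)$, which gives

$$
0\le\rho_b(A')\le\rho_b(A).
$$

Also $k_b(A')\le k_b(A)$ and $H_{k_b(A)}\ge1$. Therefore

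$$
\big(H_{k_b(A')}-1\big)\rho_b(A')\le\big(H_{k_b(A)}-1\big)\rho_b(A')\le\big(H_{k_b(A)}-1\big)\rho_b(A).
$$

By (2), $\Phi_b$ does not decrease.

Summing over the three cases proves the lemma. ∎

## IX. Rational prices need not exist when partial bundles are discounted

Let $c=2$ and $L>2$. Each of two vendors $s_1,s_2$ lowers the price of item 1 by $L$ once she sells a unit of item 2. These schedules are monotone in demand, as the extension proposed in [4] requires. There are three buyers.

- Buyer $b_0$ lists $(\bot,s_1)$, with net value $-1$.
- Buyer $b_1$ lists $(s_1,s_2)$, with net value $-L$.
- Buyer $b_2$ lists $(s_2,\bot)$, with net value $-1$.

The proof of Lemma 1 applies with $d_{\max}=L$. Every buyer has $a_b^0=0$, so base stability requires nonnegative welfare.

If $b_1$ does not purchase, nobody receives a discount, and any purchase makes welfare negative. If $b_1$ purchases without $b_0$, welfare is at most $-L+(L-1)=-1$. If only $b_0$ and $b_1$ purchase, welfare is $-1$. If all three purchase, their base surpluses are $-1$, $0$ and $L-1$. This last allocation is the unique efficient one, with welfare $L-2$.

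Stabilizing it requires a subsidy to $b_0$, which only $b_2$ can finance. But $b_2$ obtains her discount from $s_2$, and no buyer with negative base surplus purchases from $s_2$. Rationality therefore forbids charging her a premium. The only allocation with rational and base-stabilizing prices is the one in which nobody buys anything.
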